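# Which Equilibria Can Be Learned? Optimal Equilibrium Selection in Communicating General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Sandholm showed that agents with identical payoffs can learn an optimal Nash equilibrium of an unknown Markov game, and they proposed extending this to general-sum games. We determine how far the extension goes for finite, discounted, communicating games. The agents follow a prescribed rule and observe states, joint actions and their own noisy payoffs. Their strategies must converge almost surely.

A solution concept can be learned if and only if it has a randomized selection of Baire class one. In particular, a welfare-optimal stationary equilibrium can be learned in every such game, however degenerate. With $n\ge2$ agents and $m$ states, the critical exponent for polynomial convergence, allowing game-dependent constants, is $1/\max\{nm,\,nm-n+3\}$.

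The answer changes when history-dependent equilibria are admitted. An equilibrium within any fixed margin of optimal can still be learned. But for discount factors of at least $1/2$, already with two agents and six states, no convergence rate can be guaranteed for small margins, and no algorithm always converges to an optimal, or even Pareto-optimal, equilibrium.

## 1 Introduction

Agents who learn in an unknown Markov game have to estimate the game and agree on one of its equilibria. Wang and Sandholm [17] solved both problems for team games. Their *optimal adaptive learning* (OAL) algorithm converges to an equilibrium of maximal value, even when several are tied. They named general-sum games as a next step.

That step meets a new obstacle. The optimal value of a team game is continuous in the payoffs. In a general-sum game, an arbitrarily small perturbation can destroy the best equilibrium, so solving ever more accurate estimates need not work. Many other criteria for selecting an equilibrium are also discontinuous. We ask which of them can be learned at all.

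Earlier work gives partial answers. Hu and Wellman's Nash Q-learning converges under strong conditions on the stage games it encounters [12]. Germano and Lugosi obtain almost sure convergence to some equilibrium in generic matrix games [10]. Pradelski and Young select welfare-maximizing pure equilibria of interdependent matrix games, in the sense of stochastic stability [15]. Zhang, Shamma and Li bring this type of selection to stochastic games [19]. Kiremitci, Donmez and Sayin study optimal selection with one-bit feedback [13]. Yongacoglu, Arslan and Yüksel treat teams and common-interest games with unobserved actions [18].

We consider all finite, discounted, communicating games, with observed joint actions and private noisy payoffs. We present *virtual game learning* (VGL) in Section 3. Sections 4 and 5 prove the following.

- **A characterization.** VGL learns every solution concept that any centralized algorithm can learn. These are exactly the concepts with a randomized selection of Baire class one (Theorem 5).
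- **Stationary equilibria.** Every nonempty-valued semialgebraic concept of stationary profiles is learned at a polynomial rate (Theorem 6). For the welfare-optimal stationary equilibrium, pure or mixed, we find the exact critical exponent (Theorems 7 and 9). With three or more agents, team games are already the worst case.
- **History-dependent equilibria.** Nearly optimal equilibria can be learned (Theorem 8). For discount factors of at least $1/2$, two-agent examples show that no rate can be guaranteed and that optimal equilibria cannot be learned (Theorem 11).

Our rates are asymptotic, with constants that depend on the game and the run. We assume that the agents follow the algorithm, and we make no claim of computational efficiency.

Several tools come from earlier work. The slowly shrinking tolerance is from OAL. Testing an ordered list of closed hypotheses goes back to Cover [5] and to Dembo and Peres [7]. The link between consistent estimation and limits of continuous functions is classical [14]. Actions are treated as messages in [4, 11], and semialgebraic methods are applied to refinements in [3]. Our counterexample uses fractal equilibrium payoffs, as studied in [1], and opposing outside options that fix a continuation payoff, as in [16].

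## 2 The setting

### 2.1 General-sum Markov games

Fix $n\ge2$ agents, a set $S$ of $m$ states, finite action sets $A_i\supseteq\{0,1\}$, and a discount factor $\gamma\in(0,1)$. Let $A=\prod_iA_i$.

**Definition 1** *A game $G=(R,T)$ consists of mean payoffs $R_i(s,a)\in[0,1]$ and transition probabilities $T(s,a,s')$. It is **communicating** if every state can be reached from every other with positive probability under some sequence of joint actions.*

Let $\mathcal G$ be the set of communicating games. It is relatively open in the compact polytope of all games. Throughout, $\|\cdot\|$ is the maximum norm.

A *strategy* assigns a mixed action to each finite history of states and joint actions ending in a state. Enumerate the probabilities that make up a strategy profile $\sigma$ as $c_1(\sigma),c_2(\sigma),\dots$. The space $X$ of profiles is compact in the metric $\sum_l2^{-l}|c_l(\sigma)-c_l(\sigma')|$. Agent $i$'s expected discounted payoff $V_i^\sigma(s)$ is jointly continuous in $(G,\sigma)$. The *welfare* of $\sigma$ is
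$$W_G(\sigma)=\sum_{s}\sum_iV_i^\sigma(s).$$

By an *equilibrium* we mean a subgame-perfect Nash equilibrium. A profile is *stationary* if it depends only on the current state. Every game has a stationary equilibrium [9]. A stationary $\pi$ is an equilibrium exactly when, for all $i$, $s$ and $a_i$,
$$V_i^\pi(s)\ge\sum_{a_{-i}}\pi_{-i}(a_{-i}\mid s)\Big[R_i(s,a)+\gamma\sum_{s'}T(s,a,s')V_i^\pi(s')\Big].\tag{1}$$

**Definition 2** *An **optimal stationary equilibrium** maximizes welfare among stationary equilibria. An **optimal equilibrium** maximizes it among all equilibria. An **$\eta$-optimal equilibrium** is an equilibrium whose welfare is within $\eta$ of that maximum. An equilibrium is **Pareto-optimal** if no equilibrium weakly raises every $V_i(s)$ and strictly raises one.*

In a team game the two maxima coincide, and they give the notion of optimality in [17].

### 2.2 Multiagent learning when the game is unknown

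Play follows a single trajectory from an arbitrary state. When $a$ is played at $s$, a payoff vector in $[0,1]^n$ and a next state are drawn afresh from a fixed distribution consistent with $R$ and $T$. *Bernoulli payoffs* are the special case in which the payoffs lie in $\{0,1\}$ and are independent of each other and of the next state.

After each step, a public coin ends the current episode with probability $1-\gamma$. The next episode starts at the current state. The coin only tells history-dependent strategies where to begin. It has no role when strategies are stationary.

At time $t$, a *learning rule* chooses a profile $\sigma_t$, possibly at random. The agents then draw their actions independently from $\sigma_t$, evaluated at the history of the current episode. All exploration is therefore part of $\sigma_t$.

A rule is *uncoupled* if agent $i$'s component depends only on the public history, its own payoffs and its private randomness. A *centralized* rule may use everyone's observations.

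**Definition 3** *A **solution concept** $\Phi$ assigns a nonempty Borel set $\Phi(G)\subseteq X$ to each $G\in\mathcal G$. A rule **learns** $\Phi$ if, for every $G\in\mathcal G$ and every payoff distribution, $\sigma_t$ converges with probability one (w.p.1) to an element of $\Phi(G)$.*

The limit may depend on the run, as it does for OAL. This motivates the next definition. Let $\mathcal P(X)$ be the space of probability measures on $X$, with a metric for weak convergence.

**Definition 4** *A **randomized selection** of $\Phi$ is a map $G\mapsto\mu_G\in\mathcal P(X)$ with $\mu_G(\Phi(G))=1$. It is of **Baire class one** if it is a pointwise limit of continuous maps $\mathcal G\to\mathcal P(X)$.*

We will use one property of all learning rules:

> **(C)** Under Bernoulli payoffs, for each fixed $t$, the law of $\sigma_t$ is continuous in $G$ in total variation.

Indeed, runs in $G$ and $G'$ can be coupled so that their first $t$ observations differ with probability at most $t(n+m)\|G-G'\|$.

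## 3 Virtual game learning (VGL) algorithm

Table 1 shows why solving the estimated game is not enough. The joint action $(0,0)$ is the best equilibrium of this matrix. Suppose the row agent's estimate at $(1,0)$ slightly exceeds its estimate at $(0,0)$. Then row 1 is strictly dominant, and $(1,1)$ is the only equilibrium of the estimated matrix. With equal numbers of Bernoulli samples at the two entries, this happens infinitely often.

| | 0 | 1 |
|---|---|---|
| **0** | 3/4, 3/4 | 0, 3/4 |
| **1** | 3/4, 0 | 1/4, 1/4 |

Table 1: *An optimal equilibrium that estimation error destroys.*

OAL handles ties by building a virtual game in which nearly optimal joint actions count as equal. We need to restore every relation on which the selected equilibrium depends, including nonlinear relations between payoffs and transitions.

**Definition 5** *Let $f:Y\to\mathbb R^q$ with $Y\subseteq\mathbb R^d$. A **Lipschitz cover** is a sequence of compact sets $K_1,K_2,\dots$ with union $Y$ such that $f$ is Lipschitz on each. Given an estimate $y$ and a tolerance $\varepsilon$, take the first $K_j$ within distance $\varepsilon$ of $y$. The **virtual game** is a point of that set nearest to $y$, and $f^\varepsilon(y)$ is the value of $f$ there.*

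Ties are broken lexicographically. If no set is close enough, $f^\varepsilon(y)$ is a fixed value of $f$.

VGL runs in epochs. In each epoch the agents play close to a common *target* profile. They use small perturbations both to explore and to report their payoffs. The algorithm has a parameter $\alpha$ with
$$0<\alpha\le1/3,\qquad \alpha nm<1.\tag{2}$$
It also uses *selectors* $F_k$, which map an estimated game and a number in $[0,1)$ to a profile. Section 4.3 specifies them.

**Virtual game learning algorithm (for agent $i$)**

1. **Initialization.** Let the target $\pi^1$ be uniform play. Agent 1 privately draws $U$ uniformly from $[0,1)$. Repeat steps 2–4 for $k=1,2,\dots$, with $\xi_k=2^{-\alpha k}/4$ and $\ell_k=\lceil2^k/k\rceil$.

2. **Play.** Form a message consisting of your average payoff at each $(s,a)$ over earlier epochs, written in $k$ bits with error at most $2^{-k}$. Agent 1 appends the first $k$ bits of $U$, and the others append $k$ zeros. Devote $\ell_k$ consecutive steps to each bit. While sending bit $\beta$, use
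$$\sigma_{t,i}=(1-2\xi_k)\,\pi^k_i+\xi_k\,(\text{uniform play})+\xi_k\,(\text{action }\beta).$$

3. **Learning of game structure.** Decode each bit of each agent $j$, *including yourself*, as 1 if the average over its $\ell_k$ steps of
$$\mathbf 1\{a_{t,j}=1\}-(1-2\xi_k)\,\pi^k_j(1\mid h_t)-\xi_k/|A_j|\tag{3}$$
exceeds $\xi_k/2$, and as 0 otherwise. Here $h_t$ is the episode's history. Let $\hat G_k$ consist of the decoded payoffs and the transition frequencies from earlier epochs, with fixed defaults at unvisited pairs. Let $U_k$ be the decoded approximation to $U$.

4. **Selection.** Set $\pi^{k+1}=F_k(\hat G_k,U_k)$.

Steps 3 and 4 use only the public history. Hence the agents always hold the same target, even after a decoding error. During epoch $k$ we have $t=\Theta(2^k)$, and $\sigma_t$ is within $2\xi_k$ of $\pi^k$.

The description assumes a common numbering of agents, states and actions. For concepts that ignore labels, such as optimality, the agents can create one from precedents, in the manner of [6]. They play uniformly until all states and actions have appeared, and number these by first appearance. They continue until their renumbered action sequences are distinct, and then order themselves lexicographically. This phase ends w.p.1.

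## 4 Proof of convergence of VGL

Section 4.1 shows that the common estimate converges to the true game, whatever the selectors do. Section 4.2 shows how discontinuous and randomized selections can be recovered from converging estimates. Section 4.3 combines the two.

### 4.1 Learning a common estimate

**Lemma 1** *Assume (2). In every communicating game, the following hold w.p.1.*

*(a) Only finitely many bits are decoded incorrectly.*

*(b) Every entry of $\hat G_k$ has error*
$$O\big(2^{-(1-\alpha e)k/2}\sqrt{\log k}\big)\tag{4}$$
*with $e=nm$. In particular, $\|\hat G_k-G\|\le1/k$ for all large $k$.*

*(c) Suppose the targets are stationary and converge to $\pi$. If $\pi_j(a_j\mid s)>0$ for all but at most one agent $j$, then the entries at $(s,a)$ satisfy (4) with $e=n(m-1)+1$.*

**Proof.** (a) Given the past, (3) has mean $\xi_k\beta$ and lies in an interval of length one. By the Azuma–Hoeffding inequality, a bit is misread with probability at most
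$$\exp(-\xi_k^2\ell_k/2)\le\exp\big(-2^{k/3}/(32k)\big).$$
Epoch $k$ carries $O(k)$ bits, so the Borel–Cantelli lemma applies.

(b) Fix $(s,a)$ and cut epoch $k$ into blocks of $m$ steps. From any state, a path of at most $m-1$ positive-probability transitions leads to $s$. Every action of agent $i$ has conditional probability at least $\xi_k/|A_i|$. Given the past, each block therefore contains a play of $(s,a)$ with probability at least $c\,\xi_k^{e}$, where $e=nm$ and $c>0$ depends on the game.

The number of such blocks stochastically dominates a binomial variable with mean $\Theta(2^{(1-\alpha e)k})$. By the Chernoff bound and Borel–Cantelli, it is at least half that mean for all large $k$.

The observations at $(s,a)$ can be generated as successive terms of an i.i.d. sequence. By the law of the iterated logarithm, their averages after $N$ observations have error $O(\sqrt{\log\log N/N})$. Together with (a) and the rounding error $2^{-k}$, this gives (4).

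(c) Fix a rational $c_0>0$. Consider the epochs in which $\pi^k_j(a_j\mid s)\ge c_0$ for at least $n-1$ agents. This condition is known when the epoch starts. In such an epoch, the last step of the path costs one factor of $\xi_k$ instead of $n$. The argument for (b) thus applies to these epochs with $e=n(m-1)+1$. Under the hypothesis, some $c_0$ covers all late epochs. □

### 4.2 Learning the virtual game

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map or correspondence is semialgebraic if its graph is. We use three standard facts [8, Chapters 2, 6 and 7].

- Sets defined from semialgebraic sets by quantifying over real variables are semialgebraic.
- A semialgebraic correspondence with nonempty values has a semialgebraic selection.
- The domain of a semialgebraic map is a finite union of embedded $C^1$ manifolds, on each of which the map is $C^1$.

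**Lemma 2** *Every semialgebraic map has a Lipschitz cover.*

**Proof.** In each of these manifolds, every point has a compact relative neighborhood on which the map is Lipschitz. Countably many such neighborhoods cover the manifold. □

**Lemma 3** *Let $f$ have a Lipschitz cover and let $y\in Y$. If $\varepsilon_k\to0$ and $\|y_k-y\|\le\varepsilon_k$ for all large $k$, then*
$$\|f^{\varepsilon_k}(y_k)-f(y)\|=O(\|y_k-y\|).$$

**Proof.** Let $K_j$ be the first set containing $y$. The finitely many earlier sets are compact, so they lie at positive distance from $y$. For large $k$ they are more than $\varepsilon_k$ from $y_k$, while $K_j$ is within $\varepsilon_k$. The virtual game then lies in $K_j$, within $2\|y_k-y\|$ of $y$. The claim follows because $f$ is Lipschitz on $K_j$. □

So a discontinuous semialgebraic selection is eventually estimated as accurately as the game itself, up to a constant. For randomized selections we need a version of the Blackwell–Dubins representation [2].

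**Lemma 4** *There is a map $\Psi:\mathcal P(X)\times[0,1)\to X$ with the following properties for every $\mu$. If $U$ is uniform, then $\Psi(\mu,U)$ has law $\mu$. For all but countably many $u$, the map $\Psi$ is continuous at $(\mu,u)$.*

**Proof.** For each $l$, choose a finite continuous partition of unity $(\varphi_{l,j})_j$ on $X$ whose supports have diameter at most $1/l$. For a word $w=(j_1,\dots,j_l)$, put $\varphi_w=\prod_{r\le l}\varphi_{r,j_r}$.

Given $\mu$ and $l$, divide $[0,1)$ into half-open intervals of lengths $\int\varphi_w\,d\mu$, in lexicographic order. These partitions are nested, so each $u$ determines an infinite word. The supports belonging to its prefixes are nonempty nested compact sets whose diameters tend to zero. Let $\Psi(\mu,u)$ be their common point.

To find its law, draw $\sigma$ from $\mu$ and then draw the letters independently with probabilities $\varphi_{l,j}(\sigma)$. The resulting word has the same law as the word of $U$, and its point is $\sigma$.

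Finally, the interval endpoints are continuous in $\mu$. If $u$ is not an endpoint, then for each $l$ all pairs near $(\mu,u)$ produce the same first $l$ letters. Their points are within $1/l$ of $\Psi(\mu,u)$. □

### 4.3 Main convergence theorems

**Theorem 5 (Learnable concepts)** *For a solution concept $\Phi$ on communicating games, the following are equivalent:*

1. *An uncoupled rule learns $\Phi$.*
2. *A centralized rule learns $\Phi$ under Bernoulli payoffs.*
3. *$\Phi$ has a randomized selection of Baire class one.*

*When they hold, VGL learns $\Phi$ with suitable selectors.*

**Proof.** Clearly 1 implies 2. Assume 2, and let $\mu_G$ be the law of $\lim_t\sigma_t$. This is a randomized selection. It is the pointwise weak limit of the laws of $\sigma_t$, which are continuous in $G$ by (C). So 3 holds.

Assume 3, with continuous maps $\mu^r$ converging pointwise to $\mu$. Choose increasing compact sets $L_r\subseteq\mathcal G$ whose relative interiors cover $\mathcal G$. Each $\mu^r$ is uniformly continuous on $L_r$. We can therefore let $r(k)\to\infty$ so slowly that, for large $k$, the map $\mu^{r(k)}$ changes by at most $1/r(k)$ between points of $L_{r(k)}$ at distance at most $1/k$.

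Run VGL with any $\alpha$ satisfying (2) and with
$$F_k(\hat G,u)=\Psi\big(\mu^{r(k)}_{\hat G},u\big),$$
using uniform play if $\hat G\notin\mathcal G$. By Lemma 1, $G$ and $\hat G_k$ eventually both lie in $L_{r(k)}$ and are within $1/k$ of each other. Thus $\mu^{r(k)}_{\hat G_k}\to\mu_G$. Also $U_k\to U$. By Lemma 4 the targets, and hence $\sigma_t$, converge w.p.1 to $\Psi(\mu_G,U)$, which lies in $\Phi(G)$ w.p.1. □

**Theorem 6 (Semialgebraic concepts)** *Let $\Phi$ be a solution concept consisting of stationary profiles and having a semialgebraic graph. In every communicating game, VGL with suitable parameters converges w.p.1 to some $\pi\in\Phi(G)$, with*
$$\|\sigma_t-\pi\|=O\big(t^{-1/(nm+2)}\sqrt{\log\log t}\big).$$

**Proof.** Take a semialgebraic selection $f$, and let $F_k(\hat G,u)=f^{1/k}(\hat G)$ and $\alpha=1/(nm+2)$. Then $(1-\alpha nm)/2=\alpha$. Lemmas 1–3 give $\|\pi^k-f(G)\|=O(2^{-\alpha k}\sqrt{\log k})$. The perturbation adds $O(2^{-\alpha k})$. □

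The theorem covers, for example, the Pareto-optimal and the leximin choices among stationary equilibria. For one-state games it also covers the perfect and the proper equilibria of the payoff matrix. Each of these is defined by quantifying over finitely many real variables.

For the optimal stationary equilibrium we can do better, because only unilateral deviations have to be estimated accurately. Put
$$\alpha^*=\frac1{\max\{nm,\ n(m-1)+3\}}.$$

**Theorem 7 (Optimal convergence)** *Let $0<\alpha<\alpha^*$. With suitable parameters, VGL converges w.p.1 to an optimal stationary equilibrium $\pi^*$ in every communicating general-sum Markov game, and $\|\sigma_t-\pi^*\|=O(t^{-\alpha})$.*

**Proof.** A *pattern* $B$ specifies a nonempty set $B_{i,s}\subseteq A_i$ for each agent and state. Call $(s,a)$ *relevant* to $B$ if $a_i\in B_{i,s}$ for all but at most one $i$. Let $G|_B$ be the payoffs and transition probabilities at the relevant pairs.

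By (1), the stationary equilibria supported within $B$, and their welfare, depend only on $G|_B$. They form a compact set. When this set is nonempty, let $f_B(G|_B)$ be its lexicographically first welfare maximizer. The map $f_B$ is semialgebraic.

List the patterns in order of increasing total size. Let $\iota(G)$ be the index of the first pattern that supports an optimal stationary equilibrium. This integer-valued map is semialgebraic too. For the pattern $B$ with index $\iota(G)$, the profile $\pi^*=f_B(G|_B)$ is an optimal stationary equilibrium. Its support is exactly $B$, since a smaller support would occur earlier in the list.

The selector uses two virtual games. It first takes the pattern $B'$ with index $\iota^{1/k}(\hat G_k)$, and then returns $f_{B'}^{1/k}(\hat G_k|_{B'})$.

Run VGL with a parameter $\alpha'\in(\alpha,\alpha^*)$, which satisfies (2). By Lemmas 1(b), 2 and 3, eventually $B'=B$, and
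$$\|\pi^{k+1}-\pi^*\|=O\big(\|\hat G_k|_B-G|_B\|\big).\tag{5}$$
In particular, the targets converge to $\pi^*$. Since $\pi^*$ has support exactly $B$, Lemma 1(c) now applies to every relevant pair. We have
$$1-\alpha'\big(n(m-1)+1\big)\ge2\alpha',$$
so the right side of (5) is $O(2^{-\alpha'k}\sqrt{\log k})$. Adding the perturbation $2\xi_k$ and using $t=\Theta(2^k)$ proves the claim. □

The set of history-dependent equilibria has no such finite-dimensional description. Theorem 5 nevertheless applies if we give up a fixed amount of welfare.

**Theorem 8 (Nearly optimal equilibria)** *For each $\eta>0$, VGL with suitable selectors converges w.p.1 to an $\eta$-optimal equilibrium in every communicating game.*

**Proof.** Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1]$, and put
$$J(G,\omega,\sigma)=W_G(\sigma)+\eta\sum_l2^{-l}\omega_lc_l(\sigma).$$
Fix $G$. The maximum of $J$ over the compact set of equilibria is convex in each $\omega_l$, and hence differentiable in $\omega_l$ almost everywhere. At a point of differentiability all maximizers have the same $c_l$. Thus for almost every $\omega$ there is a unique maximizer $\sigma(G,\omega)$, and it is $\eta$-optimal. We show that its law is of Baire class one.

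Enumerate the histories as $h_1,h_2,\dots$. Let $g_l(G,\sigma)$ be the largest gain that any agent can obtain by deviating in the subgame at $h_l$. The function $g=\sum_l2^{-l}g_l$ is continuous and nonnegative, and it vanishes exactly at equilibria. Put $J_r=J-rg$.

By compactness, there is a finite set $X_r\subset X$ on which the maximum of $J_r$ is within $1/r$ of its maximum on $X$, uniformly over all games and all $\omega$. Let $\nu_r(G,\omega)$ be the distribution on $X_r$ proportional to $\exp(r\log(r|X_r|)\,J_r)$. It is continuous in $(G,\omega)$. It gives mass at least $1-1/r$ to profiles within $2/r$ of maximizing $J_r$.

Along any sequence of such profiles, $g=O(1/r)$ and $J$ is at least its equilibrium maximum minus $2/r$. Every limit point is therefore an equilibrium maximizing $J$. So for almost every $\omega$, the measures $\nu_r(G,\omega)$ converge to the point mass at $\sigma(G,\omega)$. Averaging over $\omega$ gives continuous maps that converge pointwise to the required selection. Apply Theorem 5. □

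## 5 Limits of learning

The results of this section hold even for centralized rules and Bernoulli payoffs.

### 5.1 Necessity of the exponent

**Theorem 9** *Let $\alpha>\alpha^*$. No rule choosing stationary profiles $\sigma_t$ ensures, w.p.1 in every communicating game, that the distance from $\sigma_t$ to the set of optimal stationary equilibria is $O(t^{-\alpha})$.*

**Proof.** Suppose such a rule exists. Number the states $1,\dots,m$ and start at state 1. At a state $s<m$, let the joint action $\mathbf 1=(1,\dots,1)$ lead to $s+1$. Let every other state-action pair lead to state 1. These transitions are communicating.

*Case $n\ge3$, where $\alpha^*=1/(nm)$.* Use a team game in which $\mathbf 0$ pays $1/2$ at every state, the pair $(m,\mathbf 1)$ pays $\theta$, and everything else pays 0. For $\theta=1/4$, the unique optimal stationary equilibrium plays $\mathbf 0$ everywhere. For $\theta=3/4$, that profile is not optimal.

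Let $\theta=1/4$ and choose $\alpha'\in(\alpha^*,\alpha)$. Each play of $(m,\mathbf 1)$ completes $m$ consecutive plays of $\mathbf 1$. The probability that such a run starts at time $t$, with all its profiles within $t^{-\alpha'}$ of $\mathbf 0$, is at most $t^{-\alpha'nm}$. This is summable, so $(m,\mathbf 1)$ is played finitely often w.p.1.

Hence, for some $N$, there is positive probability that $\sigma_t\to\mathbf 0$ and $(m,\mathbf 1)$ is played at most $N$ times. This event depends on the payoffs at $(m,\mathbf 1)$ only through their first $N$ samples. It therefore has positive probability when $\theta=3/4$ as well, a contradiction.

*Case $n=2$, where $\alpha^*=1/(2m+1)$.* At states $s<m$, let $\mathbf 0$ pay $(1,1)$ and everything else pay $(0,0)$. At state $m$ use Table 2, treating any further actions as copies of action 0.

| | 0 | 1 |
|---|---|---|
| **0** | 1/2, 1 | 3/4, 1 |
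| **1** | 0, 0 | $\theta$, 0 |

Table 2: *The best equilibrium depends on a payoff outside its support. Here $\theta\in[0.8,0.9]$.*

A stationary equilibrium must play an equilibrium of this matrix at state $m$. Agent 2 is always indifferent there. Row 0 is a best response exactly when agent 2 plays 1 with probability at most $q(\theta)=2/(4\theta-1)$. Welfare in row 0 increases with that probability and always exceeds welfare in row 1. So the optimal stationary equilibria play $\mathbf 0$ at $s<m$, and row 0 against probability $q(\theta)$ at $m$. Note that $|q(\theta)-q(\theta')|\ge|\theta-\theta'|$.

Choose $\alpha'$ strictly between $\alpha^*$ and $\min\{\alpha,1/(2m-1)\}$. Define $\beta$ by $2\beta=1-\alpha'(2m-1)$, so that $0<\beta<\alpha'$. Let $E_k$ be the event that the distance in the theorem is at most $t^{-\alpha'}$ for all $t\ge k$. The sets $\Theta_k=\{\theta:\Pr_\theta(E_k)\ge0.9\}$ cover $[0.8,0.9]$.

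Let $N_t$ count the samples of the payoff $\theta$ before time $t$. Each sample requires $2m-1$ actions outside the equilibrium support within $m$ consecutive steps. Hence
$$\mathbb E_\theta[N_t\mathbf 1_{E_k}]\le k+m+\sum_{u\le t}u^{-\alpha'(2m-1)}\le C_kt^{2\beta}.$$
Let $q_t$ be agent 2's probability of action 1 at state $m$ under $\sigma_t$. For $\theta\in\Theta_k$ and $t\ge k$, Markov's inequality shows that the event
$$N_t\le10C_kt^{2\beta}\quad\text{and}\quad|q_t-q(\theta)|\le t^{-\alpha'}\tag{6}$$
has probability at least $0.8$ under $\theta$.

This event involves at most $10C_kt^{2\beta}$ samples of the unknown payoff. By Pinsker's inequality, there is $c_k>0$ such that its probability changes by at most $1/2$ when the parameter moves by at most $c_kt^{-\beta}$. If $\theta,\theta'\in\Theta_k$ are that close, their two events (6) must intersect. It follows that $|\theta-\theta'|\le2t^{-\alpha'}$.

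For a small distance $\delta=|\theta-\theta'|>0$, take the largest $t$ with $\delta\le c_kt^{-\beta}$. We obtain $\delta=O(\delta^{\alpha'/\beta})$, which is false for small enough $\delta$. Thus each $\Theta_k$ is finite, and these sets cannot cover an interval. □

### 5.2 Necessity of restricting the equilibria

We now construct games whose best equilibria depend on all the digits of one unknown number $x\in[0,1]$.

Let $\gamma\ge1/2$, $H=1/(1-\gamma)$ and $M=200H$. There are two agents with actions $\{0,1,2\}$, and six states: a root $o$, entry states $e_0,e_1$, digit states $v_0,v_1$, and a resting state $z$. The construction has known parameters $\lambda\in\{1/4,1/2\}$ and $\tau\in\{0,1\}$.

In Table 3, "toward $s$" means moving to $s$ with probability $p=\lambda/\gamma$, and to $z$ otherwise. Every unlisted joint action pays $(-M,-M)$ and leads to $z$.

| State | Joint action | Payoffs | Next state |
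|---|---|---|---|
| $o$ | $(j,j)$, $j\in\{0,1\}$ | $(j\tau,\,-j\tau)$ | toward $e_j$ |
| $e_j$ | $(0,0)$ | $(0,0)$ | toward $v_j$ |
| $e_j$ | $(1,0)$ | $(\lambda x,\,-M)$ | $z$ |
| $e_j$ | $(0,1)$ | $(-M,\,-\lambda x)$ | $z$ |
| $v_j$ | digit $(d,d)$, $d\in\{0,1\}$ | $(1-\lambda)(d,-d)$ | toward $v_{1-j}$ |
| $v_0$ | stop $(2,2)$ | $(1-\lambda,\,-\lambda)$ | $z$ |
| $z$ | $(2,2)$ | $(-M,-M)$ | $o$ |
| $z$ | any other | $(0,0)$ | $z$ |

Table 3: *The game $G_x$.*

The game is communicating. The map $r\mapsto(r+M)/(M+1)$ puts its payoffs in $[0,1]$ without changing the equilibria or their ranking. We compute with the unscaled payoffs.

For a binary word $w=d_0\cdots d_{l-1}$, put
$$y_w=(1-\lambda)\sum_{r<l}d_r\lambda^r,\qquad I_w=[a_w,b_w]=\big[y_w+\lambda^{l+1},\ y_w+\lambda^l(1-\lambda)\big].$$
An *expansion* of $x$ is an infinite binary sequence with $(1-\lambda)\sum_rd_r\lambda^r=x$.

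**Lemma 10** *Consider a Nash equilibrium of $G_x$ started at $o$, in which the first move leads to $e_j$ with positive probability. If $(0,0)$ has probability zero there, the continuation payoffs at $e_j$ are at most $\lambda(x,-x)$, coordinatewise. Otherwise they are at most $\lambda u$, where the ensuing play at the digit states is pure and has one of two forms:*

1. *It follows an expansion of $x$, and $u=(x,-x)$.*
2. *It follows a word $w$ and then stops, where $|w|\equiv j\pmod2$, $x\in I_w$, and $u=(b_w,-a_w)$.*

*Conversely, each such path, preceded by $(j,j)$ and $(0,0)$, is the play of a subgame-perfect equilibrium with payoffs $(j\tau,-j\tau)+\lambda^2u$ at $o$.*

**Proof.** Every continuation payoff is at most $H$. At $z$, an agent can secure 0 by avoiding action 2, and cannot get more because leaving costs $M>H$. So $z$ is worth 0 to an agent who best-responds. From any state an agent can secure $-M-H$, since by remaining at $z$ it suffers the payoff $-M$ at most once. In a Nash equilibrium, both agents best-respond after every history of positive probability.

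Take such a history at a digit state, and suppose that the continuation payoffs have nonnegative sum. An unlisted joint action then has probability at most $H/M=0.005$. Hence there is a listed $(d,d)$, with $d\in\{0,1,2\}$, such that each agent plays $d$ with probability at least $0.99$. Any other action is worth at most $-0.99M+H$. Action $d$ is worth at least
$$-0.01M-1-\lambda(M+H)\ge-0.51M-H,$$
which is larger. So both agents play $d$ surely.

Digits have zero-sum payoffs. After a digit, the continuation payoffs at the next digit state therefore again have nonnegative sum. By induction, play follows an infinite digit sequence, or a finite word and then a stop.

Now suppose $(0,0)$ has positive probability at $e_j$, and let $u$ be the continuation payoffs at $v_j$. Let $q>0$ be the probability that agent 2 plays 0. Agent 1's actions 0 and 1 are worth
$$q\lambda u_1-(1-q)M\qquad\text{and}\qquad q\lambda x-(1-q)M.$$
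Thus $u_1\ge x$, and agent 1 gets at most $\lambda u_1$. Likewise $u_2\ge-x$, and agent 2 gets at most $\lambda u_2$.

Since $u_1+u_2\ge0$, the digit play is pure. An infinite sequence is zero-sum, which forces $u=(x,-x)$. Stopping after $w$ requires $|w|\equiv j\pmod 2$ and gives $u=(b_w,-a_w)$. The two inequalities then say $x\in I_w$. If instead $(0,0)$ has probability zero, the stated bound follows directly from Table 3.

For the converse, follow the given path, and use a fixed stationary equilibrium at all other histories. A unilateral deviation from the path leads to $z$. It pays either $-M$ or the outside option at $e_j$, and neither is a gain because $u\ge(x,-x)$. The one-shot deviation principle completes the proof. □

**Theorem 11 (Optimal equilibria cannot be learned)** *Let $\gamma\ge1/2$. Consider communicating games with two agents, six states and three actions per agent. None of the following can be achieved by a rule w.p.1 in all these games:*

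*(a) Convergence of $\sigma_t$ to a Pareto-optimal equilibrium, and in particular to an optimal one.*

*(b) Convergence of the values $(V_i^{\sigma_t}(s))_{i,s}$ to those of an optimal equilibrium.*

*(c) Distance $O(\rho_t)$ from $\sigma_t$ to the set of $\eta$-optimal equilibria, where $\eta=1/(M+1)$ and $\rho_t$ is any prescribed positive sequence tending to zero.*

**Proof.** A history records its starting state, so equilibria can be chosen separately for each starting state. Each kind of optimality therefore implies the same kind of optimality for the game started at $o$.

(a) Take $\lambda=1/4$ and $\tau=0$. The numbers that have an expansion form a Cantor set $C$. The intervals $I_w$ are the closures of its gaps, and they are pairwise disjoint. Let $D_j$ be the set of endpoints of the $I_w$ with $|w|\equiv j\pmod2$. Both $D_0$ and $D_1$ are dense in $C$.

Let $x\in D_j$ be an endpoint of $I_w$. The vector $(b_w,-a_w)$ weakly dominates $(x,-x)$ and has positive sum. By Lemma 10, all equilibrium payoffs at $o$ are at most $\lambda^2(b_w,-a_w)$. This vector is attained, and only by equilibria that begin with $(j,j)$ surely. So every Pareto-optimal equilibrium begins with $(j,j)$.

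Suppose a rule achieves (a). Let $f_t(x)$ be the expected probability that $\sigma_t$ assigns to agent 1's action 1 at the initial history $o$. By (C), each $f_t$ is continuous. By bounded convergence, $f_t$ has a pointwise limit $f$ on $C$, and $f=j$ on $D_j$. Thus $f$ is nowhere continuous on $C$. This contradicts Baire's theorem, by which a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity.

(b) Take $\lambda=1/4$ and $\tau=1$. The transfer at $o$ does not affect welfare. For $x\in D_j$, every optimal equilibrium again begins with $(j,j)$, and it gives agent 1 a value in $[j,\,j+1/16]$. Apply the argument of (a) to the continuous functions $f_t(x)=\mathbb E_xV_1^{\sigma_t}(o)$.

(c) Take $\lambda=1/2$ and $\tau=0$. Expansions are now ordinary binary expansions, and each $I_w$ is a single dyadic rational. Every stage payoff has sum either 0 or at most $1-M$. By Lemma 10, the best equilibrium payoff sum at $o$ is 0. An $\eta$-optimal equilibrium therefore has sum at least $-1$ there, in unscaled units.

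For such an equilibrium, let
$$P=\sum_j\Pr\big((j,j)\text{ at }o\big)\Pr\big((0,0)\text{ at the ensuing }e_j\big).$$
The payoff sum is at most $-(1-P)(M-1)/2$, so $P\ge1/2$.

Let $g_l(\sigma)$ be the probability, starting from $o$, that the $l$-th step at a digit state occurs before any visit to $z$ and is $(1,1)$, minus the corresponding probability for $(0,0)$. This is a continuous function of $\sigma$, and it does not depend on $x$. Suppose $x$ is not dyadic. By Lemma 10, every $\eta$-optimal equilibrium has $g_l\ge p^{l+1}/2$ if the $l$-th binary digit of $x$ is 1, and $g_l\le-p^{l+1}/2$ if it is 0.

Suppose a rule achieves (c). Let $\Theta_k$ be the set of nondyadic $x$ for which, with probability at least $0.9$, the distance is at most $k\rho_t$ for all $t$. These sets cover the nondyadic numbers. By the Baire category theorem, some $\Theta_k$ is dense in an open interval.

Choose a dyadic $x_0$ in that interval, with its last nonzero digit in position $l$. Numbers just above $x_0$ have $l$-th digit 1, and numbers just below it have $l$-th digit 0. Since $g_l$ is uniformly continuous, we can fix $t$ so that moving a distance $k\rho_t$ changes $g_l$ by less than $p^{l+1}/2$.

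Then $\Pr_x(g_l(\sigma_t)>0)$ is at least $0.9$ along points of $\Theta_k$ approaching $x_0$ from above. It is at most $0.1$ along points approaching from below. This contradicts (C). □

Lemma 10 bounds all Nash equilibria. Theorem 11 therefore also holds if "equilibrium" means a Nash equilibrium from each starting state, without subgame perfection. So does Theorem 8, on restricting the sum defining $g$ to the initial histories.

## 6 Conclusions and future research

In team games, the best stationary equilibrium is also the best of all equilibria. In general-sum games the two can differ, and so does their learnability. For communicating games with observed joint actions, the convergence guarantee of OAL extends to the best stationary equilibrium, with a sharp exponent. It does not extend to the best history-dependent equilibrium, although any fixed loss of welfare restores convergence. Theorem 5 gives the exact boundary for every solution concept in this setting.

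Three questions remain open. VGL assumes truthful reports, so one may ask which concepts stay learnable when following the rule must itself be optimal. Our counterexample gives the agents no public lottery over continuation play, and we do not know whether such a lottery makes optimal equilibria learnable. Finally, it would be useful to find classes of games in which the virtual game can be computed efficiently.
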